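# Convergence of Probability Collectives to local maxima: two agents and a threshold for the step size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a team of agents shares one reward, a distributed optimization algorithm is a learning rule in a partnership game, and the usual guarantee is convergence to Nash equilibria [1, 2]. For an optimizer this guarantee is weak, because an equilibrium can be a saddle of the expected reward. If the reward has ties, equilibria can form continua and even a pure equilibrium can be a saddle.

Smyrnakis and Leslie [3] proposed a version of Probability Collectives [4] in which each agent adapts its temperature to the entropy of its own strategy. Their theorem is phrased as convergence to local maxima, but its proof gives convergence to the set of Nash equilibria. We ask whether the algorithm really finds local maxima of the expected reward.

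The closest results for related rules assume nondegeneracy. This is so for stochastic fictitious play at a fixed temperature [5, 6, 7] and for best-response dynamics [8]. Without that assumption, replicator dynamics are known to select weakly stable equilibria [9, 10], a class that includes all pure saddles. Saddle avoidance theorems for time-dependent iterations [11, 12] linearize at a common fixed point. Here the limit need not be a fixed point of any iteration, and it may lie on the boundary of the simplex.

We answer the question for step sizes $a/(t+t_0)$, where $a=1$ gives the weights of fictitious play. **For two agents and $a\ge 2/3$, the algorithm converges to a local maximum in every partnership game, from almost every choice of initial strategies and temperatures.** We also determine exactly which limits attract a set of positive measure. For every $a<2/3$ other than $1/3$ the conclusion fails in some two-agent game. With three agents it fails for every $a\ne1/3$.

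The main tool is a volume estimate that tolerates the feedback from strategies to temperatures. It borrows Minty's view of monotone sets as graphs [13] and Wojtkowski's use of increasing quadratic forms [14]. Volume is used in a different way in [8].

## 2 Probability Collectives

Agent $n$ has a finite action set $S_n$, a mixed strategy $q_n$ and an inverse temperature $b_n>0$. Let $G(q)$ be the expected common reward. A local maximum is a possibly non-strict local maximum of $G$ on the product of the simplices.

Let $S$ denote Shannon entropy, fix $\kappa>1/e$, and put $h_n(q_n)=\kappa|S_n|-S(q_n)$, which lies between two positive constants. The Lagrangian is $L=G-\sum_n h_n/b_n$. Its maximizer in $q_n$ is the Boltzmann distribution $k_n$, proportional to $\exp(b_nG(\cdot,q_{-n}))$. The algorithm of [3] is

$$q_n^{t+1}=(1-\alpha_t)q_n^t+\alpha_tk_n^t,\qquad b_n^{t+1}=b_n^t+\gamma\,\frac{h_n(q_n^t)}{(b_n^t)^2}. \tag{1}$$

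Throughout, $\gamma>0$ and $\alpha_t=a/(t+t_0)$ with $t_0>a>0$. A *state* is a pair $(q,b)$, and "almost every" refers to Lebesgue measure on states. For $s\le t$,

$$q^t=\rho(s,t)q^s+\sum_{s\le r<t}\alpha_r\rho(r+1,t)k^r,\qquad \rho(s,t)=\prod_{s\le r<t}(1-\alpha_r)\asymp\Big(\frac{1+s}{1+t}\Big)^a. \tag{2}$$

The increments of $b_n^3$ are $3\gamma h_n+O(b_n^{-3})$. So there are constants $0<u_-<u_+$ such that every trajectory lies, for all large $t$, in

$$\Omega_t=\{\text{all probabilities exceed } t^{-a-1},\quad u_-<b_nt^{-1/3}<u_+\}.$$

Put $\mu_t=\alpha_tt^{1/3}$. Each coordinate of $\ln k^t$ changes by $O(\mu_t)$ in one step.

For two agents we write $q=(x,y)$, $k=(\bar x,\bar y)$ and $G=x^TAy$. Rows are indexed by $i$, columns by $j$, and actions of either agent by $l$. Positive constants $c,C$ may change from line to line. Outside Section 3.2 and the constructions of open sets, they may depend on the trajectory.

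## 3 Convergence of Probability Collectives to local maxima

Call $(x^*,y^*)$, with supports $I$ and $J$, a *plateau* if

- $A$ is constant on $I\times J$;
- $x^*$ and $y^*$ are uniform on $I$ and $J$;
- the best replies to $y^*$ are exactly $I$, and those to $x^*$ are exactly $J$.

A plateau is a local maximum. Near it, moving all outside probability into $I$ and $J$ cannot decrease $G$, and ends at the value $G(x^*,y^*)$. If no row or column of $A$ has a repeated entry, the plateaus are the strict pure equilibria.

**Theorem 1.** *Let there be two agents, let $A$ be any matrix, and let $a\ge2/3$. From almost every initial state, the strategies generated by (1) converge to a plateau, and hence to a local maximum of $G$. Conversely, every plateau is the limit from a nonempty open set of initial states.*

We first show that every trajectory settles at a polynomial rate. We then bound, for almost every trajectory, how strongly the two responses interact. Finally we show that only a plateau is compatible with this bound.

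### 3.1 The trajectory settles

**Proposition 1.** *If $a\ge 2/3$, every two-agent trajectory converges to a Nash equilibrium $q^*$, and $b_n^{t+1}/b_n^t=1+(1+o(1))/(3t)$. For some $\eta>0$, the distance $d_t=|q^t-q^*|+|k^t-q^*|$ satisfies $\sum_{r\ge t}d_r/r=O(t^{-2\eta})$.*

*Proof.* Let $\phi(p,p')=p\ln(p/p')-p+p'\ge0$ and $D_n=\mathrm{KL}(q_n\|k_n)=\sum_{l\in S_n}\phi(q_l,k_l)$. Concavity of $S$ gives

$$b_1^t(x^{t+1}-x^t)^TAy^t+S(x^{t+1})-S(x^t)\ge\alpha_tD_1, \tag{3}$$

and likewise for $y$. Hence $L_{t+1}-L_t\ge-C\alpha_t^2$. So $L_t$ and $G(q^t)$ have a common limit $G_*$, and $L_t\le G_*+C/t$.

*(a) A Łojasiewicz inequality.* Let $g_l\ge0$ be the loss from playing $l$ instead of a best reply. Since $k_l\le e^{-b_ng_l}$,

$$\phi(q_l,k_l)\ge q_l\big(b_ng_l-\ln(e/q_l)\big)\ge b_nq_lg_l-2\sqrt{q_l}. \tag{4}$$

For $T>0$ put $\Sigma(q,T)=\sum_l(q_lg_l-T\sqrt{q_l})_+$. Consider a semialgebraic curve $(q(\tau),T(\tau))$ on which $G\to G_*$ and $T\to0$ as $\tau\downarrow0$. Each $q_l$ and $g_l$ is monotone for small $\tau$, and $dG=-\sum_lg_l\,dq_l$. Therefore

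$$|G-G_*|\le(1+o(1))\sum_lg_l\,|q_l-q_l(0)|\le(1+o(1))\Sigma+o(T).$$

For the last step, use $T\sqrt{q_l}=o(T)$ if $q_l(0)=0$, and $|q_l-q_l(0)|=o(q_l)$ otherwise.

By curve selection [15], for each $\epsilon>0$ we have $|G-G_*|\le\frac54\Sigma+\epsilon T$ once $|G-G_*|$ and $T$ are small. In the range given by $\epsilon=1$, the excess $(|G-G_*|-\frac32\Sigma)_+$ vanishes unless $|G-G_*|\le6T$. Its supremum over $q$ in that range is thus $o(T)$. Being semialgebraic in $T$, it is $O(T^{1+3\eta_0})$ for some $0<\eta_0\le1/6$. Taking $T=2/\min_nb_n$ and $u_n=b_nt^{-1/3}$, we obtain from (4)

$$t^{1/3}|G(q^t)-G_*|\le\tfrac32\sum_nD_n/u_n+Ct^{-\eta_0}. \tag{5}$$

*(b) A rescaled Lagrangian.* In the spirit of the control functions of [16], put $\psi(h,u)=h/u+u^2/(6\gamma)$ and

$$H_t=t^{1/3}(G-G_*)-\sum_n\psi(h_n,u_n).$$

This is bounded above because $L_t\le G_*+C/t$. By (1), $u_n^{t+1}-u_n^t=w_n/t+O(t^{-2})$, where $w_n=-\gamma\,\partial_u\psi(h_n,u_n)$. Changing $q$, $u$ and $t$ in turn gives

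$$H_{t+1}-H_t\ge\alpha_t\sum_n\frac{D_n}{u_n}+\frac{|w|^2}{\gamma t}+\frac{t^{1/3}(G-G_*)}{3t}-Ct^{-5/3}.$$

Put $\varepsilon_t^2=D_1+D_2+t^{-\eta_0}$. By (5) and $a>1/2$, for large $t$,

$$H_{t+1}-H_t\ge\frac ct(\varepsilon_t^2+|w|^2)-Ct^{-1-\eta_0}. \tag{6}$$

So $H_t$ has a limit $H_\infty$, and $\sum_t(\varepsilon_t^2+|w|^2)/t<\infty$.

*(c) There are finitely many possible limits.* For a nonempty set $E$ of columns, fix $j_0\in E$ and put

$$\ell(z)=(z^TA)_{j_0},\qquad \Gamma z=\big((z^TA)_j-\ell(z)\big)_{j\in E}.$$

Let $X_E$ be the polytope of row strategies with $\Gamma z=0$. If it is nonempty, let $x_E$ maximize entropy on the face of $X_E$ where $\ell$ is largest.

Let $t$ be large, let $\sigma\ge\varepsilon_t^2$ be below a small constant, and take $E=\{j:g_j\le\sigma\}$. Then $|\Gamma x|\le C\sigma$, so $X_E$ is nonempty by compactness. We claim that

$$|x^t-x_E|\le C\Theta,\qquad \Theta=\sigma+\varepsilon_t^2/\sigma. \tag{7}$$

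By the first inequality in (4) and the definition of $\Omega_t$, we have $b_2y_j\le2\varepsilon_t^2/\sigma$ for $j\notin E$. Move this probability to $j_0$, and let $z$ be the Boltzmann response to the resulting strategy. By Pinsker's inequality $|z-x|\le C\Theta$, and so $|\Gamma z|\le C\Theta$. Also, $z$ maximizes $b_1\ell+S$ among strategies with the same value of $\Gamma$. Let $z'$ be the maximizer on $X_E$.

We use the standard exchange argument for separable concave programs. Consider the closed cone of zero-sum vectors $v$ in which each $v_i$ is zero or has the sign of $z_i-z_i'$. It meets $\ker\Gamma$ only at $0$. Otherwise, for a small nonzero $v$ in the intersection, the feasible pair $z-v$, $z'+v$ would have a larger total objective. There are finitely many such cones, so $|z-z'|\le C|\Gamma z|$.

Optimality of $z'$ gives $S(z')\ge S(x_E)$ and $\ell(x_E)-\ell(z')\le C/b_1$. Thus $z'$ is within $C/b_1$ of a point of the optimal face whose entropy is at least $S(x_E)-Cb_1^{-1/2}$. Strong concavity gives $|z'-x_E|\le Cb_1^{-1/4}\le C\varepsilon_t$. This proves (7).

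Take $\sigma=\varepsilon_t$ and argue symmetrically for $y$. Then $q^t$ is within $C\varepsilon_t$ of a fixed finite set. Since $\sum\varepsilon_t^2/t<\infty$ and steps are $O(1/t)$, it converges to a point $q^*$ of that set, and $d_t\le C\varepsilon_t$. Along a subsequence $k^t\to q^*$, so $q^*$ is an equilibrium. Also $(b_n^t)^3\sim3\gamma h_n(q_n^*)t$, which gives the stated ratio.

*(d) The rate.* We show that $S(x^t)\ge S(x^*)-C\varepsilon_t^2$, for which we may assume $\varepsilon_t$ small. Take $\sigma$ to be a large constant times $\varepsilon_t^2$. Then (7) forces $x_E=x^*$.

Let $I$ be the support of $x^*$, and let $m$ be the mass of $x^t$ outside $I$. An entropy maximizer has maximal support in its face, so this face consists of the points of $X_E$ supported in $I$. By Lagrange's condition, $\ln x^*$ agrees on $I$ with a constant plus a combination of the rows of $\Gamma$. Since $|\Gamma x^t|\le C\varepsilon_t^2$, Taylor expansion on $I$ gives

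$$S(x^t)\ge S(x^*)-C\varepsilon_t^2-Cm+m\ln(1/m)\ge S(x^*)-C\varepsilon_t^2.$$

The same holds for $y$.

The function $\psi_0(h)=\min_u\psi(h,u)$ is increasing and locally Lipschitz, and $0\le\psi(h_n,u_n)-\psi_0(h_n)\le Cw_n^2$. A subsequence on which $\varepsilon_t$ and $w$ vanish shows that $H_\infty=-\sum_n\psi_0(h_n(q_n^*))$. With (5), we get $H_\infty-H_t\le C(\varepsilon_t^2+|w|^2)$.

By (6), for a large constant $C'$ the sequence $Y_t=H_\infty-H_t+C't^{-\eta_0}$ eventually decreases to zero, and

$$Y_t-Y_{t+1}\ge c(\varepsilon_t^2+|w|^2)/t\ge c'Y_t/t.$$

Thus $\sum_{r\ge t}\varepsilon_r^2/r$ decays like a power of $t$. Cauchy–Schwarz on dyadic blocks finishes the proof. □

### 3.2 Strong interaction is exceptional

Write $A_i$ for row $i$ of $A$. Define the *interaction* over an interval $U$ of times by

$$\mathcal A(U)=\sum_{i<i'}\Big(\sum_{r\in U}\mu_r\bar x_i^r\bar x_{i'}^r\Big)\Big(\sum_{r\in U}\mu_r\mathrm{Var}_{\bar y^r}(A_i-A_{i'})\Big).$$

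It is symmetric in the agents, because $\mathrm{Var}_p(f)=\sum_{j<j'}p_jp_{j'}(f_j-f_{j'})^2$. For positive integers $\nu_1,\nu_2$, define the bounded quantity

$$V_r=\sum_i\bar x_i^r\ln^2(\nu_1\bar x_i^r)+\sum_j\bar y_j^r\ln^2(\nu_2\bar y_j^r).$$

It controls how sensitive the responses are to the temperatures.

**Proposition 2.** *Given $\beta>0$ and $\nu_1,\nu_2$, there are $\delta,K>0$ such that the following holds for almost every initial state and all sufficiently large $s$. If*

$$s<t\le s^{1+\delta},\qquad \sum_{s\le r<t}\alpha_rV_r<s^{-\beta}, \tag{8}$$

*then every family of disjoint intervals $U\subset[s,t)$ satisfies $\sum_U\ln(1+\mathcal A(U))\le K\ln s$.*

*Proof.* Take $\delta=\beta/(2a+1)$. On pairs of zero-sum vectors consider the quadratic form $Q(\xi,\zeta)=\xi^TA\zeta$. Let $\mathbb V$ be the sum of its positive eigenspaces, and let $\pi$ be the orthogonal projection onto $\mathbb V$. If $\mathbb V=0$, then $Q$ and $\mathcal A$ vanish, so assume otherwise.

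Let $B$ be the open set of states at time $s$ whose trajectories satisfy (8) and lie in $\Omega_r$ for $s\le r\le t$. A *slice* of $B$ is obtained by fixing $b^s$ and letting $q^s$ vary parallel to $\mathbb V$.

*(a) Slices do not fold.* Let $\Delta$ denote the difference of two trajectories from one slice, the second marked by primes. Put

$$v_r=\frac{\Delta q^r}{\rho(s,r)},\qquad \omega_r=\frac{\alpha_rr^{-1/3}}{\rho(s,r)^2},\qquad \|\Delta k\|^2=\sum_l\frac{(\Delta k_l)^2}{\max(k_l,k_l')},$$

$$\mathcal F_r=\sum_{s\le p<r}\omega_p(V_p+V_p')|\Delta\ln b^p|^2,\qquad \mathcal E_r=|v_s|^2+\sum_{s\le p<r}\omega_p\|\Delta k^p\|^2+\mathcal F_r.$$

Up to a constant vector, $Ay=b_1^{-1}\ln(\nu_1\bar x)$. When $\bar x_i\ge\bar x_i'$, write

$$\Delta\big[b_1^{-1}\ln(\nu_1\bar x_i)\big]=(b_1')^{-1}\Delta\ln\bar x_i+\Delta(b_1^{-1})\ln(\nu_1\bar x_i),$$

and otherwise exchange the roles of the trajectories. Multiply by $\Delta\bar x_i$, apply Young's inequality, and sum over both agents. At time $r$ this gives

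$$\Delta\bar x^TA\Delta y+\Delta x^TA\Delta\bar y\ge r^{-1/3}\big(c\|\Delta k\|^2-C(V+V')|\Delta\ln b|^2\big).$$

Now $v_{r+1}=v_r+\alpha_r\Delta k^r/\rho(s,r+1)$. The term of $Q(v_{r+1})$ that is quadratic in $\Delta k^r$ can be absorbed, because $\alpha_r=o(r^{-1/3})$. Since $Q(v_s)\ge c|v_s|^2$, we obtain $Q(v_r)\ge c\mathcal E_r-C\mathcal F_r$.

For $p\le r$, (2) and Cauchy–Schwarz give $|\Delta q^p|^2\le Ct^{1/3}(\ln s)\,\mathcal E_r$. Entropy is $C\ln s$-Lipschitz on $\Omega_p$, so (1) gives

$$|\Delta\ln b^{p+1}|\le|\Delta\ln b^p|+C(\ln s)|\Delta q^p|/p.$$

As $\Delta b^s=0$, condition (8) yields $\mathcal F_r\le C(t/s)^{2a+1/3}s^{-\beta}(\ln s)^5\mathcal E_r=o(\mathcal E_r)$. Hence, for large $s$,

$$Q(v_r)\ge c\,\mathcal E_r\qquad(s\le r\le t). \tag{9}$$

In particular, $q^s\mapsto\pi q^t$ is injective on each slice.

*(b) Interaction expands volume.* Let the second trajectory tend to the first in a direction $v\in\mathbb V$. From now on $\Delta$ denotes the derivative in that direction. Then $v_r=(\xi_r,\zeta_r)$ is linear in $v$, the $\mathcal E_r$ are increasing positive definite forms on $\mathbb V$, and (9) persists. For zero-sum $\xi,\zeta$ put

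$$\lambda_r=\max_{v\ne0}\frac{\mathcal E_{r+1}-\mathcal E_r}{\mathcal E_r},\qquad N_r(\xi)=\max_{v\ne0}\frac{|\xi^TA\zeta_r|}{\sqrt{\mathcal E_r}},\qquad N_r'(\zeta)=\max_{v\ne0}\frac{|\xi_r^TA\zeta|}{\sqrt{\mathcal E_r}}.$$

We prove three inequalities, in which $e_i$ is a unit vector. The last two have symmetric versions for $N'$.

$$|\xi^TA\zeta|\le CN_r(\xi)N_r'(\zeta), \tag{10}$$

$$\mu_r\bar x_i^r\bar x_{i'}^rN_r(e_i-e_{i'})^2\le C\lambda_r, \tag{11}$$

$$N_{r+1}(\xi)\le(1+C\lambda_r)N_r(\xi). \tag{12}$$

For (10), assume $\xi^TA\zeta>0$. By (9), the vectors $v_r$ form a subspace of maximal dimension on which $Q$ is positive definite. So $Q\le0$ on its $Q$-orthogonal complement. For $\theta>0$, let $z'$ be the $Q$-orthogonal projection of $z=(\theta\xi,\zeta/\theta)$ onto that subspace. Then

$$\xi^TA\zeta=Q(z)\le Q(z')=Q(z,z')\le C\big(\theta N_r(\xi)+N_r'(\zeta)/\theta\big)\sqrt{Q(z')}.$$

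Optimizing over $\theta$ gives (10).

For (11), the contribution of agent 1 to $\|\Delta k\|^2$ is $\mathrm{Var}_{\bar x}\big(b_1A\Delta y+(\Delta\ln b_1)\ln\bar x\big)$. Since $\mathrm{Var}_{\bar x}(\ln\bar x)\le V$, we have $\mathcal E_{r+1}-\mathcal E_r\ge c\mu_r\mathrm{Var}_{\bar x^r}(A\zeta_r)$. This gives (11).

For (12), Cauchy–Schwarz gives

$$|\xi^TA(\zeta_{r+1}-\zeta_r)|^2\le C\,\omega_r\|\Delta k^r\|^2\cdot\mu_r\mathrm{Var}_{\bar y^r}(A^T\xi).$$

Here $\omega_r\|\Delta k^r\|^2\le\lambda_r\mathcal E_r$. The last factor is at most $C\lambda_rN_r(\xi)^2$, by (10) and the symmetric version of (11). This gives (12).

Let $\Pi=\prod_{r\in U}(1+\lambda_r)$. For $r,r'\in U$, apply (10) at the later time and then (12), to get $|\xi^TA\zeta|\le C\Pi^CN_r(\xi)N'_{r'}(\zeta)$. Insert this into the definition of $\mathcal A$ and use (11). We find $\mathcal A(U)\le C\Pi^C(\Pi-1)^2$, so $1+\mathcal A(U)\le\Pi^{C'}$. Since $\det\mathcal E_{r+1}\ge(1+\lambda_r)\det\mathcal E_r$,

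$$\ln\det\mathcal E_t\ge c\sum_U\ln(1+\mathcal A(U)).$$

By (9), $|\pi v_t|^2\ge c\mathcal E_t$. Wherever the conclusion of the proposition fails, the injective map $q^s\mapsto\pi q^t$ therefore has Jacobian at least $s^{cK-C}$. Its image is bounded. By change of variables and Fubini, the failing part of $B$ has measure at most $s^{C-cK}$ in the coordinates $(q,\ln b)$.

*(c) Return to time zero.* In these coordinates $\Omega_r$ is convex, and on it the derivative of one step is the identity plus a matrix of norm $O(r^{-2/3})$. That matrix has trace $O(1/r)$, because $k_n$ does not depend on $q_n$. So for large $r$ the step is injective on $\Omega_r$, with Jacobian at least $1-C/r$.

Fix a large $s_0$, and consider the states at time $s_0$ that lie in $\Omega_r$ at all times $r\ge s_0$. Those that fail for a given pair $(s,t)$ have measure at most $s^{C-cK}$. For large $K$ this is summable over all pairs, and the Borel–Cantelli lemma applies.

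Finally, each step is analytic on the connected set of interior states. Its Jacobian in the coordinates $(q,b)$, multiplied by $b_1^3b_2^3$, has a nonzero limit as $b\to0$. Its critical set is therefore null, and preimages of null sets are null. Take the union over $s_0$. □

### 3.3 Proof of Theorem 1

Fix a trajectory for which Proposition 2 holds for all rational $\beta$ and all $\nu_1,\nu_2$. Take $q^*$ and a rational $\eta\le1/12$ from Proposition 1. Let $I,J$ be the supports of $q^*$, and let $I'\supset I$ and $J'\supset J$ be the sets of best replies. We use $\beta=\eta/4$ and $(\nu_1,\nu_2)=(|I|,|J|)$.

Call a time $t$ *good* if $d_t\le t^{-\eta}$. All but $O(s^{1-\eta})$ times in $[s,2s]$ are good. An action outside $I'\cup J'$ has $k_l^t\le Ce^{-ct^{1/3}}$, and so $q_l^t=O(t^{-a})$ by (2).

**Step 1: $A$ is constant on $I\times J$, and $x^*,y^*$ are uniform.** Let $i,i'\in I$ and $f=A_i-A_{i'}$, so that $f\cdot y^*=0$. Suppose that $f$ is nonconstant on $J$, or that $x_i^*>x_{i'}^*$.

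Let $U=[r,r')\subset[s,2s]$ have good endpoints and length of order $s^{1-\eta/2}$. We claim that

$$\sum_{p\in U}\mu_p\mathrm{Var}_{\bar y^p}(f)\ge cs^{-\eta/2}. \tag{13}$$

If $f$ is nonconstant on $J$, the good times in $U$ suffice. Otherwise $f=0$ on $J$, and $b_1f\cdot y=\ln(x_i^*/x_{i'}^*)+O(s^{-\eta})$ at both endpoints. Since $a>1/3$, we have $\rho(r,r')b_1^{r'}/b_1^r\le1-cs^{-\eta/2}$. Thus (2) gives $\sum_U\mu_pm_p\ge cs^{-\eta/2}$, where $m_p$ is the mass of $\bar y^p$ on $\{f\ne0\}$.

Now $\mathrm{Var}_{\bar y^p}(f)\ge cm_p(1-m_p)$. So (13) follows if $m_p\le1/2$ throughout $U$. If not, $m_p$ crosses $[1/4,1/2]$ in increments $O(\mu_p)$, and the sum in (13) is at least a positive constant.

Consequently $\mathcal A(U)\ge cs^{1/3-\eta}\ge s^{1/5}$. Any fixed number of consecutive such intervals forms a window satisfying (8) when $s$ is large, because $V$ is bounded. Taking more than $5K$ of them contradicts Proposition 2. The same argument applies to columns.

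Subtract a constant so that $A=0$ on $I\times J$. A superscript $\circ$ will denote the part of a vector outside $I$ and $J$.

**Step 2: for each $\Lambda>1$ there are arbitrarily large $s$ such that**

$$\sum_{s\le r<\Lambda s}\mu_rk_l^r\le1\qquad\text{for all } l\notin I\cup J. \tag{14}$$

Uniformity gives $V_r\le Cd_r^{1/2}$, so $\sum_{r\ge s}\alpha_rV_r=O(s^{-\eta})$. Thus Proposition 2 applies to all of $[s,s^{1+\delta})$. Fix $\Lambda'$ much larger than $\Lambda$. That window contains at least $c\ln s$ disjoint intervals whose endpoints are good and have ratio in $[\Lambda',2\Lambda']$. Hence there are a constant $K'$ and arbitrarily late such intervals $U=[s,t)$ with $\mathcal A(U)\le K'$. Actions outside $I'\cup J'$ are exponentially unlikely in $k$ and need no further argument.

For a small $\lambda>0$, call a time *calm* if $k_l\ge q_l^*/2$ on $I\cup J$ and $k_l\le\lambda$ elsewhere. The time $s$ is calm. Suppose that $r\le t$ and all times in $[s,r)$ are calm. Take distinct $i\in I'$ and $i_0\in I$, and put

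$$f=A_i-A_{i_0},\qquad \ell_p=\ln(\bar x_i^p/\bar x_{i_0}^p),\qquad M=\sum_{s\le p<r}\mu_p\bar x_i^p,\qquad \theta_p=\rho(s,p)\,b_1^p/b_1^s.$$

Since $f\cdot y^*=0$, either $f$ is nonconstant on $J$ or it vanishes there. In both cases $|f\cdot\bar y|\le C\,\mathrm{Var}_{\bar y}(f)$ at calm times. By (2),

$$|\ell_{r'}-\theta_{r'}\ell_s|\le C\sum_{s\le p<r}\mu_p|f\cdot\bar y^p|\le CK'/M\qquad(s\le r'\le r), \tag{15}$$

with $C$ independent of $\lambda$.

Suppose that $i\notin I$ and $\bar x_i^r>\lambda$. Then $M\ge c\lambda$, because $\bar x_i^s=o(1)$ and the increments of $\bar x_i^p$ are $O(\mu_p\bar x_i^p)$. But $\ell_s\le-\eta\ln s+C$, and $\theta_r$ is bounded below in terms of $\Lambda'$. This contradicts (15) for large $s$.

If $i\in I$, then $f=0$ on $J$, so the middle term of (15) is also at most $C\lambda M$. Hence $|\ell_r|\le o(1)+C\sqrt{K'\lambda}$. The same estimates hold for columns. For small $\lambda$ and large $s$, the time $r$ is therefore calm. By induction, (15) holds with $r=t$.

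If (14) fails for a row $i$, then $M\ge1$, and $\ell_p\ge-\ln s$ at some $p<\Lambda s$. Applying (15) at $p$ and at $t$ gives

$$\ell_t\ge-C(\Lambda/\Lambda')^{a-1/3}\ln s-O(1),$$

with $C$ independent of $\Lambda'$. For large $\Lambda'$ this contradicts $\ell_t\le-\eta\ln t+C$. Columns are treated in the same way.

**Step 3: $t^{1/3}|q^{\circ,t}|\to0$.** In this step only, condition $k^t$ on $I'$ and $J'$. Replace $q^t$ by a sequence supported on these sets and driven by the conditioned $k^t$ through (2), and keep the original temperatures. This changes $q^t$ by $O(t^{-a})$. Since $a\ge2/3$, on $I'$ we have

$$\ln\bar x=b_1Ay+\text{constant}+O(t^{-1/3}),$$

and similarly on $J'$. In the restricted game, $Ay^*=0$ and $A^Tx^*=0$. Put $D_n^*=\mathrm{KL}(q_n^*\|k_n)$ and

$$\Phi=b_1b_2G+b_2\big(S(x)-S(x^*)\big)+b_1\big(S(y)-S(y^*)\big),\qquad \mathcal D=t^{1/3}\sum_n(D_n+D_n^*).$$

Since $G=(x-x^*)^TAy$,

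$$\frac{\partial\Phi}{\partial b_2}=b_1G+S(x)-S(x^*)=D_1^*-D_1+O(t^{-1/3}d_t).$$

Inequality (3) now holds with error $O(\alpha_tt^{-1/3}d_t)$. So, up to $O(d_t/t+t^{-4/3})$, the increment of $\Phi$ is at least

$$\alpha_tb_2^tD_1+(b_2^{t+1}-b_2^t)(D_1^*-D_1)$$

plus the symmetric term. Proposition 1 and $a>1/3$ give

$$\Phi_{t+1}-\Phi_t\ge c\,\mathcal D_t/t-C(d_t/t+t^{-4/3}). \tag{16}$$

The errors are summable. So either $\sum\mathcal D_t/t<\infty$ or $\Phi_t\to\infty$. Suppose the latter.

Put $R=t^{1/3}|q^\circ|_1$ and $W=b_1b_2(x^\circ)^TAy^\circ$. As $A=0$ on $I\times J$, we have $G=(x^\circ)^TAy+x^TAy^\circ-(x^\circ)^TAy^\circ$. Also $b_1(Ay)_i=\ln(|I|\bar x_i)+D_1^*+O(t^{-1/3})$. Substitution shows that $\Phi+W$ equals

$$b_2\Big[|\bar x^\circ|_1+|x^\circ|_1\big(D_1^*+O(t^{-1/3})\big)-\sum_{i\notin I}\phi(x_i,\bar x_i)-\sum_{i\in I}\phi(x_i,x_i^*)\Big]$$

plus the symmetric term. Relative entropy dominates squared Hellinger distance. So $|\bar x^\circ|_1\le D_1^*$ and $\sum_i(\sqrt{x_i}-\sqrt{x_i^*})^2\le2(D_1+D_1^*)$. It follows that

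$$R+|\Phi+W|\le C\mathcal D,\qquad\text{and at good times}\qquad \Phi+W\le C\big(R+t^{1/3}|k^\circ|\big). \tag{17}$$

Take $\Lambda\ge4$ and a large $s$ satisfying (14). The constants below do not depend on $\Lambda$. By (16), some $r\in[s,2s)$ has $\mathcal D_r\le C\Phi_{2s}$. Then $R_r+|W_r|\le C\Phi_{2s}$ by (16) and (17). By (14), some good $t\in[\Lambda s/2,\Lambda s)$ has $t^{1/3}|k^{\circ,t}|\le C$. By (2) and (14),

$$t^{1/3}q^{\circ,t}=\theta\,r^{1/3}q^{\circ,r}+O(1),\qquad 0\le\theta\le C\Lambda^{-1/3}.$$

Hence $R_t+|W_t|\le C\Lambda^{-1/3}\Phi_{2s}+C$, and (17) gives the same bound for $\Phi_t$. But $\Phi_t\ge\Phi_{2s}-1$ by (16). This is a contradiction for large $\Lambda$ and $s$.

Therefore $\sum\mathcal D_t/t<\infty$, and in particular $\sum\mu_t|k^{\circ,t}|<\infty$. By (2) and dominated convergence, $R_t\to0$. The same holds for the original trajectory, to which we now return.

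**Step 4: $I'=I$ and $J'=J$.** Suppose that $I'\ne I$. For $i\in I'\setminus I$, let $f_i$ be the restriction of $A_i$ to $J$, which has sum zero. Let $z^t$ be the restriction of $y^t$ to $J$, minus its mean. By Step 3, $\ln(\bar x_i/\bar x_{i_0})=b_1f_i\cdot z^t+o(1)$ for $i_0\in I$. At large good times this gives

$$f_i\cdot z^t\le-ct^{-1/3}\ln t\qquad\text{for all } i\in I'\setminus I. \tag{18}$$

In particular the $f_i$ lie in an open half-space. So $|\sum_i\lambda_if_i|\ge c\sum_i\lambda_i$ whenever all $\lambda_i\ge0$.

On $J$, we have $\ln\bar y=b_2\sum_{i\in I'\setminus I}x_if_i+O(t^{1/3-a})$ up to a constant, and $b_2x_i\to0$. Expand the exponential and use $a\ge2/3$. The centred restriction of $\bar y^t$ to $J$ is

$$\sum_i\lambda_i^tf_i+o\Big(\sum_i\lambda_i^t\Big)+O(t^{-1/3}),\qquad\lambda_i^t\ge0.$$

Average with (2), starting from a fixed late time. We get $|z^t-v^t|\le\frac12|v^t|+Ct^{-1/3}$, where $v^t$ is a nonnegative combination of the $f_i$.

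At large good times $v^t\cdot z^t\le0$ by (18), so $|v^t|\le|z^t-v^t|$. Thus $v^t$ and $z^t$ are both $O(t^{-1/3})$, which contradicts (18). By symmetry $J'=J$, and $q^*$ is a plateau.

**The converse.** Fix a plateau and a small convex neighbourhood of it. Start inside the neighbourhood with $b_n^0\in(B_0,2B_0)$, where $B_0\ge1$, so that $b_n^t\asymp B_0+t^{1/3}$. While $q^t$ remains there,

$$|k^{\circ,t}|\le Ce^{-c(B_0+t^{1/3})},\qquad |q^{\circ,t}|\le\rho(0,t)\big(|q^{\circ,0}|+Ce^{-cB_0}\big).$$

Since $A$ is constant on $I\times J$, we have $|k^t-q^*|\le C(B_0+t^{1/3})|q^{\circ,t}|+C|k^{\circ,t}|$. Choose $B_0$ large and then $|q^{\circ,0}|$ small. The right side is then uniformly small and tends to zero. So $k^t$ and $q^t$ stay in the neighbourhood and converge to $q^*$. □

## 4 Failure of convergence to local maxima

By (2), the initial strategies are forgotten at the rate $t^{-a}$, and each Boltzmann response can amplify what remains by $t^{1/3}$. One amplification produces a threshold at $a=1/3$, and two produce the threshold at $a=2/3$.

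**Theorem 2.** *Fix $a,t_0,\gamma,\kappa$. In each case below there are a partnership game and a nonempty open set of initial states from which the strategies converge to a point that is not a local maximum:*

1. *two agents and $1/3<a<2/3$;*
2. *two agents and $a<1/3$;*
3. *three agents and $a\ne1/3$.*

*In cases 2 and 3 the limit is at positive distance from the set of local maxima.*

*Proof.* Take all $b_n^0\in(1,2)$. Then $b_n^t\asymp(1+t)^{1/3}$, with constants independent of the rewards. Write $\rho_t=\rho(0,t)$.

*Case 1.* For large $M$ take

$$A=\begin{pmatrix}0&0\\M&-M\\-M-1&-M+1\end{pmatrix},\qquad z=y_2-y_1.$$

The rows earn $0$, $-Mz$ and $z-M$, and $\bar y_2-\bar y_1=\tanh\big(b_2(x_3-Mx_2)\big)$. Start with $z>1/2$, $x_3>1/2$ and $Mx_2<1/8$. Then $x_3^t\ge\rho_t/2$ for all $t$.

As long as $Mx_2^t\le\rho_t/4$, averaging gives $z^t\ge c(1+t)^{1/3-a}$. Hence $\bar x_2^t\le\exp(-cM(1+t)^{2/3-a})$. For large $M$ this makes $M\sum_t\alpha_t\bar x_2^t/\rho_{t+1}<1/8$, so by (2) the condition persists.

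Row 3 is strictly dominated, so $x_3^t=O(\rho_t)$ and $z^t\to0$. The limit is $((1,0,0),(\frac12,\frac12))$. It is a saddle, because $G=-Mx_2z$ when $x_3=0$.

*Case 2.* For large $M$ take

$$A=M\begin{pmatrix}0&0&-1\\0&1&-3\\-1&-3&-2\end{pmatrix}.$$

Start with $x_3,y_3>1/2$ and $x_2,y_2<1/4$. Row 2 earns $M(y_2-2y_3)$ more than row 1. As long as $x_2^t,y_2^t\le\rho_t/2$, we therefore have $\bar x_2^t,\bar y_2^t\le\exp(-cM(1+t)^{1/3-a})$. The condition persists as in case 1.

Action 3 is strictly dominated by action 1, so both agents converge to action 1. A local maximum must have $x_3=y_3=0$. There $G=Mx_2y_2$, which has no local maximum near $x_2=y_2=0$.

*Case 3.* If $a<1/3$, add to case 2 an agent whose action does not affect the reward. If $a>1/3$, we use the stability of the disordered state familiar from three-spin models. Give each agent the actions $\pm1$, and let the reward be a small $\epsilon>0$ times their product. The mean actions obey

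$$z_1^{t+1}=(1-\alpha_t)z_1^t+\alpha_t\tanh(\epsilon b_1^tz_2^tz_3^t),$$

and symmetrically for the other agents. Put $Z_t=\max_n|z_n^t|$ and fix $\theta>0$ with $(1-\theta)a>1/3$.

As long as $\epsilon Z_t\max_nb_n^t\le\theta$, we have $Z_{t+1}\le(1-(1-\theta)\alpha_t)Z_t$. This keeps $Z_t\max_nb_n^t$ bounded independently of $\epsilon$. So for small $\epsilon$ the condition persists, from *every* $q^0$, and all three strategies tend to the uniform distribution. The only local maxima of $G=\epsilon z_1z_2z_3$ are the four optimal pure profiles. □

We have not settled the value $a=1/3$, step sizes of other forms, or the version of (1) in which expectations are estimated by sampling.
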